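# A short proof of the Maiorov–Pinkus theorems on MLP approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maiorov and Pinkus found an analytic, strictly increasing, sigmoidal activation function with which one hidden layer approximates essentially as well as sums of ridge functions, and two hidden layers of fixed size approximate every continuous function. Their proofs depend on Whitney's approximation theorem and on the Kolmogorov Superposition Theorem. We give short proofs that use neither. The activation function is an explicit series, fewer units are needed, and the only approximation theorem quoted is that of Weierstrass in one variable.

*Keywords:* Multilayer feedforward perceptron model; Sigmoidal activation function; Ridge functions; Superpositions

## 1. Introduction

This paper gives new proofs of the two main results of Maiorov and Pinkus [10] on the multilayer feedforward perceptron (MLP) model. Both concern an activation function $\sigma$ that is real analytic, strictly increasing and *sigmoidal*, meaning that it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

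A network with input $\mathbf x\in\mathbb R^d$ and one hidden layer of $n$ units computes

$$\sum_{i=1}^n c_i\,\sigma(\mathbf w^i\cdot\mathbf x-\theta_i).$$

For continuous $\sigma$ this lies in the set of sums of $n$ ridge functions,

$$M_n=\Big\{\sum_{j=1}^n g_j(\mathbf a^j\cdot\mathbf x):\ \mathbf a^j\in S^{d-1},\ g_j\in C(\mathbb R)\Big\},$$

where $S^{d-1}$ is the boundary of the closed Euclidean unit ball $B^d$. Theorem 2 of [10] is a converse: for a suitable $\sigma$, every member of $M_n$ can be approximated arbitrarily well on $B^d$ with $3n$ units. Theorem 4 of [10] states that, for the same $\sigma$, the networks with $6d+3$ units in the second hidden layer, each fed by $3d$ units of the first, are dense in $C[0,1]^d$. (As is stressed in [2], each second-layer unit has its own first-layer units. We count in the same way.)

The argument in [10] has three stages. A $C^\infty$ sigmoid is pieced together from a dense sequence of functions. It is then made analytic by Whitney's theorem [13], applied with an error that controls the derivative and decays at infinity. Finally, the Kolmogorov Superposition Theorem [8] carries the result from one variable to several.

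Later versions relax the conditions on $\sigma$. The survey [11] gives a proof for a $C^\infty$ activation function. In [4,6] the counts are lowered to $d$ and $2d+2$, for $C^\infty$ functions that are only close to monotone. In [12,14] there are simple explicit activation functions, but they are not analytic on $\mathbb R$ and the networks are deeper. For continuous activation functions, all of these works appeal to Kolmogorov's theorem. It can be avoided by allowing discontinuous ones, see [2,14], or by letting the number of units grow with the accuracy, as in Kůrková's approximate version [9].

In Section 2 we replace the first two stages by one formula. We define $\sigma$ as an infinite convex combination of analytic sigmoids, so that analyticity, monotonicity and the limits at infinity are inherited from the terms. A single estimate then shows that two shifts of $\sigma$ approximate any continuous function on an interval. This gives the first result with $2n$ units. The idea of storing a countable family in the shifts of one function is taken from [10], and goes back to Birkhoff [1].

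In Section 3 we prove the second result, with $2d$ and $4d+2$ in place of $3d$ and $6d+3$. Kolmogorov's theorem gives an exact representation with universal inner functions, and neither feature is needed here. We show directly that the distance $\delta$ from a continuous function to the relevant superpositions satisfies $\delta\le\frac{2d}{2d+1}\delta$.

Our $\sigma$, like the original, is of theoretical interest only. What is gained is a proof that is short with all of its ingredients written out.

## 2. Construction of the activation function

Let $s(t)=1/(1+e^{-t})$ be the logistic function. Let $\mathcal P$ be the set of polynomials $P$ with nonnegative rational coefficients such that $P(0)=0$ and $P(1)=1$. Each $P\in\mathcal P$ is a convex combination of $y,y^2,y^3,\dots$. It is therefore strictly increasing on $[0,1]$, and

$$|P(y)|\le |y|\qquad (y\in\mathbb C,\ |y|\le1). \tag{2.1}$$

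As $\mathcal P$ is countable, we may fix a sequence $P_1,P_2,\dots$ in $\mathcal P$ in which every member occurs infinitely often. Define

$$\sigma(t)=\sum_{k=1}^\infty \lambda_k\,P_k\big(s(t+k^3)\big),\qquad \lambda_k=\frac1{k!}-\frac1{(k+1)!}=\frac{k}{(k+1)!}. \tag{2.2}$$

By telescoping, $\sum_{k\ge1}\lambda_k=1$ and $\sum_{l>k}\lambda_l=\lambda_k/k$. From now on $\sigma$ denotes this function.

**Proposition 1.** *The function $\sigma$ is real analytic, strictly increasing and sigmoidal. If $I$ is a compact interval, $g\in C(I)$ and $\varepsilon>0$, then there are real numbers $\alpha,\beta$ and integers $p,q$ such that*

$$\big|g(t)-\big(\alpha\,\sigma(t-p)-\beta\,\sigma(t-q)\big)\big|<\varepsilon\qquad(t\in I).$$

**Proof.** In the strip $|\operatorname{Im}z|<\pi/2$ we have $\operatorname{Re}e^{-z}>0$, so $s$ is holomorphic there and $|s|<1$. By (2.1), the series (2.2) converges uniformly in the strip. Hence $\sigma$ is analytic. On $\mathbb R$ each function $P_k(s(t+k^3))$ increases strictly from $0$ to $1$. Since the weights are positive with sum $1$ and the convergence is uniform, so does $\sigma$.

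Now consider

$$\sigma(t-k^3)=\sum_{l=1}^\infty\lambda_l\,P_l\big(s(t+l^3-k^3)\big).$$

The terms with $l>k$ add up to at most $\lambda_k/k$. If $l<k$, then $l^3-k^3\le-k^2$. By (2.1) and the inequality $s(t)\le e^t$, the terms with $l<k$ therefore add up to at most $e^{t-k^2}$. Thus

$$0\le\frac{\sigma(t-k^3)}{\lambda_k}-P_k(s(t))\le\frac1k+(k+1)!\,e^{t-k^2}. \tag{2.3}$$

Since $(k+1)!\le e^{k\log(k+1)}$, the right-hand side tends to $0$ uniformly on $I$. Each $P\in\mathcal P$ equals $P_k$ for arbitrarily large $k$. Hence $P\circ s$ is a uniform limit on $I$ of multiples of integer shifts of $\sigma$.

Finally, $s(I)$ is a compact subinterval of $(0,1)$. By the Weierstrass theorem, applied there to $g(s^{-1}(y))/y$, there is a polynomial $Q$ with rational coefficients such that

$$|g(t)-s(t)\,Q(s(t))|<\varepsilon/2\qquad(t\in I).$$

Separating positive and negative coefficients, write $yQ(y)=AP(y)-B\widetilde P(y)$ with $A,B\ge0$ and $P,\widetilde P\in\mathcal P$. By the preceding paragraph, each of $AP\circ s$ and $B\widetilde P\circ s$ is within $\varepsilon/4$ on $I$ of a multiple of an integer shift of $\sigma$. $\square$

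The result for one hidden layer follows at once.

**Theorem 2.** *For every $f\in M_n$ and $\varepsilon>0$ there are real numbers $c_i$, integers $r_i$ and vectors $\mathbf w^i\in S^{d-1}$ such that*

$$\Big|f(\mathbf x)-\sum_{i=1}^{2n}c_i\,\sigma(\mathbf w^i\cdot\mathbf x-r_i)\Big|<\varepsilon\qquad(\mathbf x\in B^d).$$

**Proof.** Write $f(\mathbf x)=\sum_{j=1}^n g_j(\mathbf a^j\cdot\mathbf x)$. Apply Proposition 1 to each $g_j$ on $[-1,1]$ with error $\varepsilon/n$, put $t=\mathbf a^j\cdot\mathbf x$, and sum over $j$. $\square$

Adding $n$ terms with zero coefficients gives Theorem 2 of [10].

**Remark.** It follows that, for any $f\in C(B^d)$, the error of approximation by $2n$ units is at most the error of approximation from $M_n$. The two shifts in Proposition 1 cannot be reduced to one, since a multiple of a single shift is monotone.

## 3. Networks with two hidden layers

We turn to the second result.

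**Theorem 3.** *Let $\sigma$ be the real analytic, strictly increasing, sigmoidal function (2.2). For every $d\ge1$, $f\in C[0,1]^d$ and $\varepsilon>0$ there are real numbers $e_i,c_{ij}$, integers $\theta_{ij},\gamma_i$ and coordinate unit vectors $\mathbf w^{ij}\in\mathbb R^d$ such that*

$$\Big|f(\mathbf x)-\sum_{i=1}^{4d+2}e_i\,\sigma\Big(\sum_{j=1}^{2d}c_{ij}\,\sigma(\mathbf w^{ij}\cdot\mathbf x+\theta_{ij})+\gamma_i\Big)\Big|<\varepsilon\qquad(\mathbf x\in[0,1]^d).$$

Adding terms with zero coefficients gives Theorem 4 of [10].

Write $\|\cdot\|$ for the uniform norm on $[0,1]^d$, and put $m=2d+1$. Call a function $u$ *additive* if $u(\mathbf x)=\sum_{j=1}^d h_j(x_j)$ with $h_j\in C[0,1]$, and set

$$K=\Big\{\sum_{i=1}^{m}g_i\circ u_i:\ g_i\in C(\mathbb R),\ u_i\text{ additive}\Big\}.$$

In place of Kolmogorov's theorem we use the following weaker statement.

**Proposition 4.** *The set $K$ is dense in $C[0,1]^d$.*

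The staggered staircases in the proof, and the count of at most $d$ bad indices among $2d+1$, come from Kolmogorov [8]. Perturbing given inner functions so that they separate the cells of a grid is the device of Hedberg [5] and Kahane [7]; see also [3]. Those proofs must go on to find inner functions that work at infinitely many scales at once, by a limiting construction or by Baire's theorem. They then build the outer functions as infinite series. Because our inner functions may change whenever the approximation is improved, both steps can be replaced by taking an infimum.

**Proof.** Let $f\in C[0,1]^d$ and $\delta=\inf_{F\in K}\|f-F\|$. Fix any $F=\sum_{i=1}^m g_i\circ u_i$ in $K$, and put $\rho=f-F$. It suffices to show that

$$\delta\le\frac{2d}{m}\,\|\rho\|. \tag{3.1}$$

Indeed, the infimum over $F$ then gives $\delta\le\frac{2d}{2d+1}\delta$, so that $\delta=0$.

Let $N$ be a positive integer and $\Gamma=\{0,\frac1N,\dots,1\}^d$. Divide each interval $[\frac kN,\frac{k+1}N]$, $0\le k<N$, into $m$ equal parts. For $i=1,\dots,m$, let $\tau_i:[0,1]\to[0,1]$ be the continuous staircase that, on each such interval, rises linearly from $\frac kN$ to $\frac{k+1}N$ across the $i$th part and is constant on the other parts. Then $|\tau_i(t)-t|\le1/N$. A given $t$ is interior to at most one part, so $\tau_i(t)$ is a multiple of $1/N$ for all but at most one $i$. Setting $T_i\mathbf x=(\tau_i(x_1),\dots,\tau_i(x_d))$, we obtain

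$$\#\{i:\ T_i\mathbf x\notin\Gamma\}\le d\qquad(\mathbf x\in[0,1]^d). \tag{3.2}$$

Choose $\mathbf b\in\mathbb R^d$ of length less than $1/N$ such that each function $v_i(\mathbf y)=u_i(\mathbf y)+\mathbf b\cdot\mathbf y$ is one-to-one on $\Gamma$. This only requires $\mathbf b$ to avoid finitely many hyperplanes, one for each $i$ and each pair of distinct points of $\Gamma$. Piecewise linear interpolation, constant beyond the extreme nodes, now gives $\varphi_i\in C(\mathbb R)$ with

$$|\varphi_i|\le\|\rho\|\ \text{ on }\mathbb R,\qquad \varphi_i(v_i(\mathbf y))=\rho(\mathbf y)\ \text{ for }\mathbf y\in\Gamma. \tag{3.3}$$

Each $v_i\circ T_i$ is additive, so the function

$$F_N(\mathbf x)=\sum_{i=1}^m\Big(g_i+\frac{\varphi_i}{m}\Big)\big(v_i(T_i\mathbf x)\big)$$

belongs to $K$.

Let $N\to\infty$. The functions $u_i$, $g_i$ and $\rho$ do not depend on $N$, and are uniformly continuous on compact sets. Since $T_i\mathbf x\to\mathbf x$ uniformly, we have $v_i(T_i\mathbf x)\to u_i(\mathbf x)$ uniformly, and hence

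$$f(\mathbf x)=F(\mathbf x)+\rho(\mathbf x)=\sum_{i=1}^m\Big[g_i\big(v_i(T_i\mathbf x)\big)+\frac{\rho(T_i\mathbf x)}m\Big]+o(1)$$

uniformly in $\mathbf x$. Subtracting $F_N$ leaves

$$f(\mathbf x)-F_N(\mathbf x)=\frac1m\sum_{i=1}^m\Big[\rho(T_i\mathbf x)-\varphi_i\big(v_i(T_i\mathbf x)\big)\Big]+o(1).$$

By (3.2) and (3.3), at most $d$ of these brackets are nonzero, and each has modulus at most $2\|\rho\|$. Therefore $\delta\le\|f-F_N\|\le\frac{2d}m\|\rho\|+o(1)$, which proves (3.1). $\square$

**Proof of Theorem 3.** By Proposition 4 there are $g_i\in C(\mathbb R)$ and $h_{ij}\in C[0,1]$ such that

$$\max_{\mathbf x\in[0,1]^d}\Big|f(\mathbf x)-\sum_{i=1}^{2d+1}g_i\Big(\sum_{j=1}^d h_{ij}(x_j)\Big)\Big|<\frac\varepsilon2. \tag{3.4}$$

The $g_i$ are uniformly continuous on compact sets, so (3.4) survives sufficiently small uniform changes in the $h_{ij}$. By Proposition 1 we may thus assume that each $h_{ij}$ is a linear combination of two integer shifts of $\sigma$. Each inner sum in (3.4) is then a linear combination of $2d$ first-layer units of the required form.

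Let $I$ be a compact interval containing the ranges of these inner sums. Using Proposition 1 again, replace each $g_i$ by a linear combination of two integer shifts of $\sigma$, with error less than $\varepsilon/(4d+2)$ on $I$. The resulting network has $4d+2$ second-layer units and differs from $f$ by less than $\varepsilon$. $\square$

**Remark.** The cube may be replaced by any compact subset of $\mathbb R^d$. Extend $f$ to a surrounding cube by Tietze's theorem. Proposition 4 holds on that cube after an affine change in each variable, and Proposition 1 holds on every compact interval, so the last proof applies unchanged.

## References

[1] G.D. Birkhoff, Démonstration d'un théorème élémentaire sur les fonctions entières, C. R. Acad. Sci. Paris 189 (1929) 473–475.

[2] Z. Cheng, L.-L. Wang, Z. Wang, Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity, arXiv:2609.35628, 2026.

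[3] S. Dzhenzher, A. Skopenkov, A structured proof of Kolmogorov's Superposition Theorem, arXiv:2105.00408, 2021.

[4] N.J. Guliyev, V.E. Ismailov, Approximation capability of two hidden layer feedforward neural networks with fixed weights, Neurocomputing 316 (2018) 262–269.

[5] T. Hedberg, The Kolmogorov superposition theorem, Appendix II in: H.S. Shapiro, Topics in Approximation Theory, Lecture Notes in Math. 187, Springer, Berlin, 1971.

[6] V.E. Ismailov, On the approximation by neural networks with bounded number of neurons in hidden layers, J. Math. Anal. Appl. 417 (2014) 963–969.

[7] J.-P. Kahane, Sur le théorème de superposition de Kolmogorov, J. Approx. Theory 13 (1975) 229–234.

[8] A.N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, Dokl. Akad. Nauk SSSR 114 (1957) 953–956.

[9] V. Kůrková, Kolmogorov's theorem and multilayer neural networks, Neural Networks 5 (1992) 501–506.

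[10] V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, Neurocomputing 25 (1999) 81–91.

[11] A. Pinkus, Approximation theory of the MLP model in neural networks, Acta Numerica 8 (1999) 143–195.

[12] Z. Shen, H. Yang, S. Zhang, Deep network approximation: achieving arbitrary accuracy with fixed number of neurons, arXiv:2107.02397, 2021.

[13] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934) 63–89.

[14] D. Yarotsky, Elementary superexpressive activations, in: Proc. 38th Int. Conf. on Machine Learning, 2021; arXiv:2102.10911.
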